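\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\rt}{\mathrm{root}}

\begin{document}

\title{A Profit--Utility Tradeoff for Arrow--Debreu Production Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Arrow--Debreu economies with $n$ consumers, piecewise-linear concave utilities and polyhedral production sets in which inputs are allowed. We ask for prices at which the market clears exactly, every producer earns a $1-\delta$ fraction of his maximum profit, and every consumer gets a $1/\alpha$ fraction of the best utility she can afford. If each consumer's largest attainable utility is positive and finite, linear programming achieves $\alpha=O(\min\{n,(\log n)/\delta\})$ for every $\delta\in[0,1/2]$.

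For $n^{-c/\log\log n}\le\delta\le 1/2$, where $c>0$ is a constant, this is optimal up to a factor $O(\log\log n)$ among all protocols with polynomial communication. For $\delta=0$, reaching $\alpha=n/16$ is PPAD-hard. Both lower bounds hold in economies that have an exact equilibrium and in which every consumer has linear utility for a single item.
\end{abstract}

\section{Introduction}
In the model of Arrow and Debreu \cite{AD54}, producers choose plans from convex sets and pay their profits to the consumers who own them. Equilibria can be computed by convex programming for special utilities and technologies \cite{NP83,JVY05,JV06}, by the ellipsoid method for gross substitutes and producers without inputs \cite{CMV05}, and in polynomial time for a fixed number of items \cite{GK15}.

Auctions are a second approach \cite{GK04,GHV}. Kapoor, Mehta and Vazirani \cite{KMV07} treat producers with one linear constraint. Shin and Kapoor \cite{SK13} propose an approximation scheme for producers with many linear constraints, in the Fisher model with separable gross substitutes utilities. They allow producers to buy inputs, and they state without proof that the scheme extends to convex production regions and to the Arrow--Debreu model. This raises the question of how well equilibrium can be approximated in that generality.

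Exact equilibrium is PPAD-hard for Leontief exchange \cite{CSVY06}, and for linear utilities with piecewise-linear production \cite{GV14}. For Fisher markets, where incomes are fixed, Garg, Tao and V\'egh \cite{GTV25} give every buyer half of her optimal utility. Deligkas et al.\ \cite{DFHM26} show that some constant loss is unavoidable there, given the PCP conjecture for PPAD. We know of no comparable bounds for general production with incomes that come from profits.

In this paper we measure the two sides of the market separately. Producers must be within a factor $1-\delta$ of optimal, which is the multiplicative criterion of \cite{SK13}. Consumers must be within a factor $\alpha$, as in \cite{GTV25}. We prove three results.
\begin{enumerate}
\item For piecewise-linear concave utilities and polyhedral production, with attainable utilities positive and finite, $\alpha=O(\min\{n,(\log n)/\delta\})$ is achievable in polynomial time and with polynomial communication, for $0\le\delta\le1/2$ (Theorem \ref{thm-alg}). No substitutes condition is needed.
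\item For $n^{-c/\log\log n}\le\delta\le1/2$, every protocol with polynomial communication has $\alpha=\Omega\big(\log n/(\delta\log\log n)\big)$ (Corollary \ref{cor-comm}). This bound is unconditional and covers every auction, however it moves prices. For constant $\delta$ it also holds for polynomial time, assuming the PCP conjecture for PPAD and that PPAD has no subexponential algorithms (Theorem \ref{thm-time}).
\item If producers must be exactly optimal, then $\alpha=n/16$ is PPAD-hard (Theorem \ref{thm-exact}).
\end{enumerate}
Thus a concession of one percent of profit moves the best factor from linear in $n$ to about logarithmic. The hard economies have linear utilities, so the extension suggested in \cite{SK13} is impossible once inputs are allowed. These economies contain producers with constant returns, for whom the multiplicative criterion means exact optimality. The lower bounds say nothing about pure exchange.

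The algorithm lets each consumer withhold up to a $\delta$ fraction of what she owns. She releases it as her utility grows, a fixed amount per doubling. The planner then maximizes what is released. This is a variant of the Eisenberg--Gale program \cite{EG59} in which the dual solution gives wealthy consumers more weight. The exponential schedule resembles the prices used in online routing \cite{AAP93}, and Lemma \ref{lem-up} adapts the argument behind the factor two in \cite{GTV25}.

The main lower bound places a Brouwer problem at every node of a tree inside one technology. Each unsolved node adds a constant factor to a mismatch between income and consumption, and these factors multiply along a path. We take the hardness of the Brouwer problem from Ganor, Karthik and P\'alv\"olgyi \cite{GKP}, who build on \cite{RW16,BR17}. For exact producers we use Mehta's two-dimensional fixed point problem and her simulation of circuits by linear programs \cite{Meh14}.

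Section \ref{model} defines the model, and Section \ref{alg} gives the algorithm. Section \ref{hard} constructs the hard economies, Section \ref{inv} proves their invariances, and Section \ref{analysis} derives the lower bounds. Logarithms are to base two.

\section{Production Model}\label{model}
There are $n$ consumers, $q$ producers and $m$ items. Producer $s$ chooses a plan $Z_s$ from $\mathcal Z_s=\{Z\in\R^m:A_sZ\le K_s\}$, where $K_s\ge0$. Positive entries of a plan are outputs and negative entries are inputs.

Consumer $i$ owns an endowment $E_i\in\R^m_+$ and a share $\theta_{is}\ge0$ of producer $s$, with $\sum_i\theta_{is}=1$. Her utility $U_i:\R^m_+\to\R_+$ is concave and nondecreasing, and $U_i(0)=0$. It is piecewise linear, in the sense that
$H_i=\{(X,t):X\ge0,\ 0\le t\le U_i(X)\}$ is a polyhedron. Her largest attainable utility is
\[
\hat U_i=\max\Big\{U_i(X):\ 0\le X\le\sum_{i'}E_{i'}+\sum_sZ_s,\ Z_s\in\mathcal Z_s\Big\}.
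\]
We assume throughout that $0<\hat U_i<\infty$.

All data are rational. The polyhedra may be given by explicit inequalities, with auxiliary variables allowed. They may also be private to their owners, with a public bound $b$ on the encoding length of each defining inequality.

Given prices $P\ge0$, the consumer with income $e$ and the producer solve
\begin{align*}
CP_i(P):&\quad V_i(P,e)=\sup\{U_i(X):X\ge0,\ P\cdot X\le e\},\\
PP_s(P):&\quad \pi_s(P)=\sup\{P\cdot Z:Z\in\mathcal Z_s\}.
\end{align*}

\paragraph{$(\alpha,\delta)$-equilibrium in the Production Model}
Take prices $P\ge0$, bundles $X_i\ge0$ and plans $Z_s\in\mathcal Z_s$. The income of consumer $i$ is $e_i=P\cdot E_i+\sum_s\theta_{is}P\cdot Z_s$. These form an $(\alpha,\delta)$-equilibrium if the following hold.
\begin{align*}
&I_1\ \text{(sold-out condition)}: && \textstyle\sum_iX_i=\sum_iE_i+\sum_sZ_s,\\
&I_2\ \text{(budget condition)}: && P\cdot X_i=e_i &&\forall i,\\
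&I_3\ \text{(profit condition)}: && P\cdot Z_s\ge(1-\delta)\pi_s(P) &&\forall s,\\
&I_4\ \text{(utility condition)}: && U_i(X_i)\ge V_i(P,e_i)/\alpha &&\forall i.
\end{align*}
An exact equilibrium is the case $\alpha=1$, $\delta=0$. We always take $0\le\delta\le1/2$. Our lower bounds use only $I_3$, $I_4$ and the inequality ``$\le$'' in $I_1$, so they also apply when items may be left unsold.

\section{Algorithm for the Production Model}\label{alg}
\subsection{Notations and Preliminaries}
Let $L=\lceil\log n\rceil+8$ and $\eta=\delta/L$. Let $\varphi$ be the convex piecewise-linear function that interpolates $\varphi(k)=2^{k-L}$ at $k=0,\dots,L$ and has slope $1$ beyond $L$. Its right slope is at most $\varphi$ everywhere. Its left slope is at least $\varphi/2$ on $(0,L]$.

The only vertex of $H_i$ with last coordinate zero is the origin. Let $t_0>0$ be a lower bound, of polynomial encoding length, on the last coordinates of all other vertices of all $H_i$. Then
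\begin{equation}\label{low}
0<t\le t'\le t_0\ \text{ and }\ U_i(X)\ge t\quad\Longrightarrow\quad U_i\big((t'/t)X\big)\ge t'.
\end{equation}
To see this, write $(X,t)$ as a convex combination of vertices plus a recession direction. The nonzero vertices have total weight at most $t/t_0$. After multiplication by $t'/t$ their weight is still at most one.

Choose $R$, polynomial in the input length, with $2^{-R}\hat U_i\le t_0$ for all $i$.

\subsection{Algorithm Overview}
Consumer $i$ has a level $\lambda_i\ge0$. At that level she releases the fraction $\sigma_i=1-\delta+\eta\lambda_i$ of her holdings and is promised utility $\tau_i=\hat U_i\varphi(\lambda_i)$. She may turn out to be too poor to pay for this, so we also reserve bundles $X_i^k$ for smaller utilities. The program is
\[
\mbox{Maximize }\sum_i\lambda_i\ \mbox{ subject to}
\]
\begin{align}
&U_i(X_i^k)\ge2^{-k}\hat U_i\varphi(\lambda_i),\quad X_i^k\ge0,\quad\lambda_i\ge0 &&\forall i,\ k=0,\dots,R,\label{lp-u}\\
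&A_sZ_s\le\Big(\sum_i\theta_{is}\sigma_i\Big)K_s &&\forall s,\label{lp-z}\\
&\sum_{i,k}X_i^k\le\sum_i\sigma_iE_i+\sum_sZ_s.\label{lp-s}
\end{align}
It is a linear program because $H_i$ is a polyhedron and $\varphi$ is convex. The algorithm has four steps.
\begin{enumerate}
\item Compute each $\hat U_i$.
\item Solve the program. Output its plans $Z_s$, and output the dual multipliers of (\ref{lp-s}) as the prices $P$.
\item Give consumer $i$ the bundle $X_i^k$ with the least $k$ such that $P\cdot X_i^k\le e_i$. If there is none, give her the multiple of $X_i^R$ that costs $e_i$.
\item Divide all remaining items in proportion to unspent money, or arbitrarily if no money is unspent.
\end{enumerate}

\subsection{Analysis of the Algorithm}
\begin{lemma}\label{lem-feas}
The program is feasible, and every feasible point has $\lambda_i\le L$, hence $1-\delta\le\sigma_i\le1$, for all $i$.
\end{lemma}
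\begin{proof}
Set $\lambda=0$. Average the $n$ systems of plans that attain the values $\hat U_i$, and scale by $1-\delta$. This supplies each consumer with a fraction $(1-\delta)/n\ge2\cdot2^{-L}$ of her best bundle. Let $X_i^k$ be a fraction $2^{-k-L}$ of that bundle. Concavity gives (\ref{lp-u}).

Now suppose that the largest level $\lambda_i$ exceeds $L$, so that $\sigma_i\ge1$. Dividing all bundles and plans by $\sigma_i$ gives an attainable allocation. Hence $\hat U_i\varphi(\lambda_i)/\sigma_i\le\hat U_i$. But $\varphi(\lambda_i)=1+(\lambda_i-L)>1+\eta(\lambda_i-L)=\sigma_i$.
\end{proof}

By duality, the optimal solution maximizes
$\sum_i\lambda_i+P\cdot(\sum_i\sigma_iE_i+\sum_sZ_s-\sum_{i,k}X_i^k)$
subject to (\ref{lp-u}) and (\ref{lp-z}). So each $\pi_s(P)$ is finite, and
\begin{equation}\label{profit}
P\cdot Z_s=\Big(\sum_i\theta_{is}\sigma_i\Big)\pi_s(P).
\end{equation}
Let $\hat e_i=P\cdot E_i+\sum_s\theta_{is}\pi_s(P)$, so that $0\le e_i\le\hat e_i$. After the plans are maximized out, the Lagrangian separates by consumer:
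\begin{equation}\label{own}
(\lambda_i,X_i^0,\dots,X_i^R)\ \text{ maximizes }\ (1+\eta\hat e_i)\lambda_i-\sum_kP\cdot X_i^k\ \text{ subject to (\ref{lp-u}).}
\end{equation}
In particular $X_i^k$ is a cheapest bundle of utility at least $2^{-k}\tau_i$.

\begin{lemma}\label{lem-up}
$V_i(P,\hat e_i)\le\tau_i\big(1+2\hat e_i/(1+\eta\hat e_i)\big)$.
\end{lemma}
\begin{proof}
Let $X$ cost at most $\hat e_i$ and have utility $v>\tau_i$. For small $h>0$ put $\epsilon_k=2^{-k}h\tau_i/(v-\tau_i)$, and replace $X_i^k$ by $(1-\epsilon_k)X_i^k+\epsilon_kX$. The new bundle has utility at least $2^{-k}\tau_i(1+h)$, so $\lambda_i$ can be raised by $h$. The total cost rises by at most $2h\tau_i\hat e_i/(v-\tau_i)$. By (\ref{own}) this is at least $h(1+\eta\hat e_i)$, which is the claimed bound on $v$.
\end{proof}

\begin{lemma}\label{lem-total}
$\sum_i\hat e_i\le6n$.
\end{lemma}
\begin{proof}
Let $\hat e=\sum_i\hat e_i$ and $C_i=\sum_kP\cdot X_i^k$. Complementary slackness and (\ref{profit}) give $\sum_iC_i=\sum_i\sigma_i\hat e_i\ge\hat e/2$.

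If $\lambda_i>0$, we may lower $\lambda_i$ by a small $h$ and scale her bundles by $1-h/2$. So (\ref{own}) gives $C_i\le2(1+\eta\hat e_i)$. If $\lambda_i=0$, compare with the fractions $2^{-k-L}$ of her best attainable bundle, which costs at most $\hat e$. This gives $C_i\le2^{1-L}\hat e\le\hat e/(128n)$. Since $\eta\le1/16$, we get $\hat e/2\le2n+\hat e/8+\hat e/128$.
\end{proof}

\begin{theorem}\label{thm-alg}
For every economy of Section \ref{model} and every rational $\delta\in[0,1/2]$, the algorithm finds an $(\alpha,\delta)$-equilibrium with
\[
\alpha=1+2\min\Big\{6n,\ \frac{\lceil\log n\rceil+8}{\delta}\Big\}
\]
in polynomial time. If the polyhedra are private, it can be run with communication polynomial in $n,m,q,b$ and the length of the public data.
\end{theorem}
\begin{proof}
Condition $I_3$ follows from (\ref{profit}) and Lemma \ref{lem-feas}. By (\ref{lp-s}) the items left after Step 3 form a nonnegative vector. Its value is the total unspent money, so Step 4 gives $I_1$ and $I_2$. Step 4 lowers no utility, and there are three cases for $I_4$.

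If consumer $i$ receives $X_i^0$, apply Lemmas \ref{lem-up} and \ref{lem-total} with $\hat e_i/(1+\eta\hat e_i)\le\min\{\hat e_i,1/\eta\}$. If she receives $X_i^k$ with $k>0$, she cannot afford the cheapest bundle of utility $2^{1-k}\tau_i$, so she is within a factor two.

Otherwise she receives $\gamma X_i^R$ with $\gamma=e_i/(P\cdot X_i^R)<1$. Put $t'=2^{-R}\tau_i\le t_0$. Every affordable bundle has some utility $t<t'$. If $t>0$, then (\ref{low}) gives $(t'/t)e_i\ge P\cdot X_i^R$. Thus $t\le\gamma t'\le U_i(\gamma X_i^R)$, and her bundle is optimal.

For private polyhedra, the owners answer separation queries. The ellipsoid method returns an optimal solution, together with a dual solution supported on the inequalities it has seen, after polynomially many queries of polynomial length \cite[Chapter 6]{GLS88}.
\end{proof}

The same proof applies to general concave utilities and convex production sets containing $0$, provided that the $\hat U_i$ are attained and the convex program has an optimal solution with multipliers. Only (\ref{low}) is lost, and $I_4$ then holds with additive error $2^{-R}\hat U_i$.

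\section{Hard Production Models}\label{hard}
\subsection{Capacity Economies}
A \emph{technology} is a rational polyhedral cone $\mathcal T$ of pairs $(\ell,u)\in\R^n_+\times\R^n_+$, called loads and outputs. We require that $\mathcal T$ is closed under increasing $\ell$. We also require that $\{u:(\mathbf 1,u)\in\mathcal T\}$ is bounded and contains a strictly positive vector.

The \emph{capacity economy} of $\mathcal T$ has no endowments. For each $i$ it has three items: product $i$, material $i$ and scrap $i$.
\begin{itemize}
\item The utility of consumer $i$ is her quantity of product $i$.
\item The \emph{main producer} chooses $(\ell,u)\in\mathcal T$. For each $i$ he uses $\ell_i$ units of material $i$, and outputs $\ell_i$ units of scrap $i$ and $u_i$ units of product $i$.
\item \emph{Plant} $i$ turns up to one unit of scrap $i$ into the same amount of material $i$.
\item Half of plant $i$ belongs to consumer $i$. All remaining shares are divided equally among the consumers.
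\end{itemize}
Such an economy satisfies $0<\hat U_i<\infty$. Let $p_i$ be the price of product $i$. The \emph{rent} $w_i$ is the price of material $i$ minus the price of scrap $i$, and $W=\sum_iw_i$.

\begin{lemma}\label{lem-rent}
In an $(\alpha,\delta)$-equilibrium with main plan $(\ell,u)$:
\begin{enumerate}
\item[(a)] $p\cdot u'\le w\cdot\ell'$ for all $(\ell',u')\in\mathcal T$, with equality at $(\ell,u)$;
\item[(b)] $p_i>0$ and $w_i\ge0$ for all $i$, and $W>0$;
\item[(c)] $\ell_i\le1$ for all $i$, and $\ell_i\ge1-\delta$ whenever $w_i>0$;
\item[(d)] $w_i\ell_i\le2\alpha p_iu_i$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
The maximum profit over a cone is zero or infinite, so $I_3$ gives (a). Loads can be increased, so $w\ge0$. A free product would make $V_i$ infinite, so $p_i>0$. Then (a), applied to a positive $u'$, gives $W>0$.

The net supplies of scrap $i$ and material $i$ are both nonnegative, so plant $i$ runs at exactly the level $\ell_i$. Its capacity and $I_3$ give (c). Finally $e_i\ge w_i\ell_i/2$ and $V_i=e_i/p_i$, while consumer $i$ holds at most $u_i$ units of her product. So $I_4$ gives (d).
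\end{proof}

\begin{lemma}\label{lem-exist}
Every capacity economy has an exact equilibrium, and a rational $(2,0)$-equilibrium of polynomial encoding length.
\end{lemma}
\begin{proof}
We follow Negishi's method \cite{Neg60}. For $e$ in the unit simplex with all $e_i\ge1/(2n)$, let $u(e)$ maximize $\sum_ie_i\log u_i$ subject to $(\mathbf 1,u)\in\mathcal T$. It is unique and continuous in $e$. Put $p_i=e_i/u_i(e)$. Then $u(e)$ maximizes $p\cdot u$ over the same polytope, with value one.

By duality, some $w$ in the unit simplex satisfies $p\cdot u'\le w\cdot\ell'$ on $\mathcal T$. The set of such $w$ is convex and has a closed graph as a function of $e$. Kakutani's theorem gives a pair with $e_i=w_i/2+1/(2n)$ for all $i$. Price scrap at zero and material $i$ at $w_i$, run all plants at capacity, and use the plan $(\mathbf 1,u(e))$. This is an exact equilibrium.

For the second claim, $u$ and $(p,w)$ lie in rational polyhedra, and $p\cdot u=1$ holds throughout the minimal faces containing them. Also $\hat U_i/(2n)\le u_i\le\hat U_i$. So we can round both points inside these faces to polynomial length, keeping each $p_iu_i$ at least half of $w_i/2+1/(2n)$. Give consumer $i$ as much of $u_i$ as she can afford, and distribute the rest as in Step 4.
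\end{proof}

\subsection{The Tree Technology}\label{tree}
We start from a map $f:[0,1]^d\to[0,1]^d$ that is divided into \emph{blocks}. Block $h$ computes the output coordinates in a set $O_h$ from the input coordinates in a set $N_h$, and it is $\Lambda$-Lipschitz in the Euclidean norm. The sets $O_h$ partition $[d]$, and each coordinate lies in at most two sets $N_h$. An \emph{$\epsilon$-fixed point} is a point $x$ with $\|x-f(x)\|\le\epsilon\sqrt d$.

Fix an integer $M\ge16$ with
\begin{equation}\label{chooseM}
\sqrt{15/M}+\Lambda\sqrt{12/M}+1/M\le\epsilon .
\end{equation}
Let $\Gamma=\{0,1/M,\dots,1\}$, and let $\tilde f$ be $f$ with each coordinate rounded to $\Gamma$. Put
\[
D=2Md,\qquad\beta=2(1-4/M),\qquad\omega=2(1-3/M).
\]
The consumers are the $n=D^r$ leaves of a complete $D$-ary tree of depth $r$.

The idea is as follows. A stock flows from the root to the leaves, where it becomes output. The way a node splits its stock encodes a point $x$. The node computes $y\approx f(x)$, selects the half of its children that encode $y$ in unary, and gives \emph{credit} to the others. Credit lowers the loads of all leaves below. Unless $x\approx y$, some child gets no credit and only a modest share of the stock.

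\paragraph{The node cone}
Index the children of a node by $a=(k,j,\pm)$ with $k\in[d]$ and $j\in[M]$. The cone $\mathcal N$ has the following nonnegative variables: a stock $u_a$ and a credit $z_a$ for each child, weights $\gamma_{h,\xi}$ for $\xi\in\Gamma^{N_h}$, and overflows $o_{h,k}$ for $k\in N_h$. Define the linear forms
\begin{gather*}
\bar u=\frac1D\sum_au_a,\qquad x_k=\frac1{2M}\sum_ju_{k,j,+},\qquad y_k=\sum_\xi\gamma_{h,\xi}\tilde f_k(\xi)\quad(k\in O_h),\\
\psi_{k,j,+}=j\bar u-My_k,\qquad\psi_{k,j,-}=My_k-(j-1)\bar u .
\end{gather*}
The constraints of $\mathcal N$ are
\begin{equation}\label{node}
\sum_\xi\gamma_{h,\xi}=\bar u,\qquad\sum_\xi\gamma_{h,\xi}\xi_k+o_{h,k}\ge x_k,\qquad z_a\ge\psi_a,\qquad z_a\ge u_a-2\bar u .
\end{equation}
They imply $0\le y_k\le\bar u$ and $\psi_a\le M\bar u$. The stock that the node takes in is
\[
\inp=\sum_au_a+\frac Q4+\frac1{M^3}\sum_az_a,\qquad\text{where }\ Q=\sum_h\Big(\sum_\xi\gamma_{h,\xi}\|\xi\|^2+2\sum_{k\in N_h}o_{h,k}\Big).
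\]

\paragraph{Linking the nodes}
Choose a point of $\mathcal N$ for each internal node $v$. If $v$ is not the root, require $\inp(v)=u_v$, where $u_v$ is the stock assigned to $v$ by its parent. Let $t=\inp(\rt)$. The output for leaf $i$ is its stock $u_i$. Its \emph{score} is
\[
S_i=u_i+\sum_a(\omega/D)^{r-\mathrm{depth}(a)}z_a ,
\]
where $a$ runs over the path from the root to $i$, including $i$ and excluding the root.

\paragraph{Loads}
Put
\[
B=\lceil192M^4\alpha\rceil,\qquad J=\lceil\delta B\rceil+1,\qquad s_0=(\beta/D)^r .
\]
Let $\chi$ be the piecewise-linear function with $\chi(0)=1$ and $\chi(2^ks_0)=1-(k+1)/B$ for $k=0,\dots,J$, constant from $2^Js_0$ on. It is convex, nonincreasing and at least $1-\delta-3/B\ge1/4$. Write it as the maximum of its affine pieces, $\chi(s)=\max_g(\chi_g-\chi'_gs)$, where $0<\chi_g\le1$ and $\chi'_g\ge0$. We will use two facts:
\begin{equation}\label{slopes}
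\chi'_gs\le\frac2B\ \text{ if piece $g$ is active at $s$},\qquad
\chi'_g\ge\frac1{B2^Js_0}\ \text{ if piece $g$ is not constant.}
\end{equation}
The load constraints are
\begin{equation}\label{load}
\ell_i\ge\chi_gt-\chi'_gS_i\qquad\forall i,g.
\end{equation}
The \emph{tree technology} is the set of all pairs $(\ell,u)$ obtained in this way. It is a technology, since $\ell_i\ge t/4\ge u_i/4$ and equal splitting gives positive outputs.

\section{Invariances}\label{inv}
Fix $p$, $w$ and $(\ell,u)$ that satisfy the conclusions of Lemma \ref{lem-rent} for the tree technology. Fix any values of the node variables that realize $(\ell,u)$. By Lemma \ref{lem-rent}(a), they maximize $p\cdot u-w\cdot\ell$.

\subsection{Shadow Prices}
Take optimal multipliers $\nu_{i,g}\ge0$ for (\ref{load}) and $c_v$ for the equations $u_v=\inp(v)$. Then $\sum_g\nu_{i,g}=w_i$, and $\nu_{i,g}>0$ only for tight constraints. For leaves $i$ and internal nodes $v$, define
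\[
\mu_i=\sum_g\nu_{i,g}\chi'_g,\qquad\mu_v=\frac\omega D\sum_{a\text{ child of }v}\mu_a,\qquad c_i=p_i+\mu_i,\qquad c_\rt=\sum_{i,g}\nu_{i,g}\chi_g\le W .
\]
Thus $c_a$ is the value of stock at node $a$, and $\mu_a\ge0$ is the value of credit there. The Lagrangian is a sum over internal nodes. So for each internal node $v$,
\begin{equation}\label{local}
\sum_{a\text{ child of }v}(c_au_a+\mu_az_a)\le c_v\cdot\inp\quad\text{on }\mathcal N,\ \text{ with equality at the chosen point.}
\end{equation}
Some $w_i$ is positive. For this $i$ one constraint in (\ref{load}) is tight, so $t\ge\ell_i\ge1/2$.

\begin{lemma}\label{lem-c}
Every $c_v$ is positive, and $c_a\le(1+1/M)c_v$ for each child $a$ of $v$.
\end{lemma}
\begin{proof}
Consider the point of $\mathcal N$ with $u_a=1$ and all other stocks zero. Put all weights on $\xi=0$, take $o_{h,k}=x_k$, and take the least feasible credits. Then $Q\le2/M$, and the credits sum to at most $1+M$. Hence $1\le\inp\le1+1/M$, and (\ref{local}) gives $c_a\le c_v\cdot\inp$. At the leaves $c_i\ge p_i>0$, so both claims follow by induction upward.
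\end{proof}

The utility condition enters through the next lemma. Let $\epsilon_0=1/(12M^4)$.

\begin{lemma}\label{lem-inc}
Every leaf has $\mu_i\le\epsilon_0c_i$. Every node $a$ other than the root has $\mu_az_a\le\epsilon_0c_au_a$, and $\mu_a=0$ if $u_a=0$.
\end{lemma}
\begin{proof}
A tight piece for leaf $i$ is active at $S_i/t$. By (\ref{slopes}), the bound $t\le4\ell_i$ and Lemma \ref{lem-rent}(d),
\[
\mu_iS_i\le\frac{2w_it}B\le\frac{8w_i\ell_i}B\le\frac{16\alpha}Bp_iu_i\le\epsilon_0c_iu_i .
\]
If $u_i>0$, then $S_i\ge u_i$ gives $\mu_i\le\epsilon_0c_i$. If $u_i=0$, then $w_i\ell_i=0$, so $w_i=0$ and $\mu_i=0$.

For a general node $a$, sum over the leaves $i$ below it:
\[
\mu_az_a\le\sum_i\mu_iS_i\le\epsilon_0\sum_ic_iu_i\le\epsilon_0c_au_a .
\]
The last step uses the equalities in (\ref{local}). If $u_a=0$, all these leaves have $u_i=0$, so $\mu_a=0$.
\end{proof}

\begin{lemma}\label{lem-mu}
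Every node has $\mu_v\le6M\epsilon_0c_v=c_v/(2M^3)$.
\end{lemma}
\begin{proof}
We use induction upward, starting from Lemma \ref{lem-inc} at the leaves. If $\bar u=0$ at $v$, then $\mu_v=0$. Suppose that $\bar u>0$.

A child with $\psi_a\ge\bar u$ has $z_a\ge\max\{\bar u,u_a-2\bar u\}\ge u_a/3$. For such a child Lemma \ref{lem-inc} gives $\mu_a\le3\epsilon_0c_a$.

The other children are the $(k,j,+)$ with $j<My_k/\bar u+1$ and the $(k,j,-)$ with $j>My_k/\bar u$. For each $k$ there are at most $M+1$ of them out of $2M$. Apply the induction hypothesis to these, and Lemma \ref{lem-c} to all children:
\[
\mu_v\le\omega\Big(1+\frac1M\Big)\Big(3+\frac{M+1}{2M}\cdot6M\Big)\epsilon_0c_v\le\Big(6+\Big(1-\frac1M\Big)6M\Big)\epsilon_0c_v=6M\epsilon_0c_v .
\]
Here we used $\omega(1+1/M)\le2$ and $(1-3/M)(1+1/M)^2\le1-1/M$.
\end{proof}

\subsection{What a Node Computes}
The bound in Lemma \ref{lem-mu} does not depend on the depth. So no node values credit enough to distort its computation much. At a node with $\bar u>0$, let $\hat x_k=\min\{1,x_k/\bar u\}$ and $\hat y_k=y_k/\bar u$.

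\begin{lemma}\label{lem-eval}
At every internal node, $z_a=\max\{0,\psi_a,u_a-2\bar u\}$ for all children $a$. If $\bar u>0$, then
\[
\|\hat y-f(\hat x)\|\le\big(\Lambda\sqrt{12/M}+1/M\big)\sqrt d .
\]
\end{lemma}
\begin{proof}
Fix the stocks. By (\ref{local}), the other variables minimize $Q/4+\sum_a\kappa_az_a$, where $\kappa_a=M^{-3}-\mu_a/c_v$. Lemmas \ref{lem-c} and \ref{lem-mu} give $0<\kappa_a\le M^{-3}$. Hence the credits are as small as possible.

Now scale so that $\bar u=1$. The weights of block $h$ form a probability distribution, and we write $\mathbb E_h$ for its expectation. By (\ref{node}) and $0\le\hat x_k\le1$,
\[
\mathbb E_h\xi_k^2+2o_{h,k}\ge\hat x_k^2+2\hat x_k(x_k-\hat x_k)+\mathbb E_h(\xi_k-\hat x_k)^2 .
\]
Let $Q_0$ be the sum of the first two terms on the right over all pairs $(h,k)$ with $k\in N_h$. Then $Q\ge Q_0+\sum_h\mathbb E_h\|\xi-\hat x_{N_h}\|^2$.

Compare with the choice that puts all weight on $\hat x$ rounded up to $\Gamma$, and takes $o_{h,k}=x_k-\hat x_k$. There are at most $2d$ pairs $(h,k)$, so its value of $Q$ is at most $Q_0+4d/M$. It changes each least credit by at most $M$, which costs at most $DM\cdot M^{-3}=2d/M$. By minimality,
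\[
\sum_h\mathbb E_h\|\xi-\hat x_{N_h}\|^2\le12d/M .
\]
The claim follows from Jensen's inequality, the Lipschitz bound and $|\tilde f_k-f_k|\le1/M$.
\end{proof}

Call an internal node \emph{solved} if $\bar u>0$ and $\sum_k|\hat x_k-\hat y_k|\le15d/M$. Each term of this sum is at most one, so a solved node has $\|\hat x-\hat y\|\le\sqrt{15d/M}$. By Lemma \ref{lem-eval} and (\ref{chooseM}), its point $\hat x$ is an $\epsilon$-fixed point of $f$.

\begin{lemma}\label{lem-step}
An internal node that is not solved has a child with $z_a=0$ and $u_a\le\beta\bar u$.
\end{lemma}
\begin{proof}
If $\bar u=0$, every child qualifies by Lemma \ref{lem-eval}. Otherwise scale so that $\bar u=1$. Since $\beta<2$, it is enough to find a child with $\psi_a\le0$ and $u_a\le\beta$. Suppose that there is none.

For each $k$, at least $My_k-1$ children $(k,j,+)$ and at least $M(1-y_k)-1$ children $(k,j,-)$ have $\psi_a\le0$. Put $x'_k=\frac1{2M}\sum_ju_{k,j,-}$. Then
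\[
x_k-y_k+5/M\ge0,\qquad x'_k-(1-y_k)+5/M\ge0 .
\]
Since $\sum_k(x_k+x'_k)=d$, these $2d$ nonnegative numbers sum to $10d/M$. Hence $\sum_k|x_k-y_k|\le15d/M$. Truncating $x_k$ at one does not increase the sum, so the node is solved, a contradiction.
\end{proof}

\subsection{Some Node is Solved}
\begin{lemma}\label{lem-main}
If $r>M(J+\log B)$, then some node is solved.
\end{lemma}
\begin{proof}
Suppose not. Follow Lemma \ref{lem-step} from the root down to a leaf $i^*$. All credits on this path vanish, and each step multiplies the stock by at most $\beta/D$. So $S_{i^*}\le s_0t$. Lemma \ref{lem-rent}(c) then gives $1\ge\ell_{i^*}\ge t(1-1/B)$.

Let $i$ be any leaf with $w_i>0$. Then
\[
\ell_i\ge1-\delta\ge(1-\delta)(1-1/B)\,t>\big(1-(J+1)/B\big)\,t .
\]
So the constant piece is not tight for $i$, and (\ref{slopes}) gives $\mu_i\ge w_i/(B2^Js_0)$. Summing over the leaves and using Lemma \ref{lem-mu},
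\[
W\ge c_\rt\ge\mu_\rt=\Big(\frac\omega D\Big)^r\sum_i\mu_i\ge\Big(\frac\omega\beta\Big)^r\frac W{B2^J}.
\]
But $W>0$ and $\omega/\beta\ge1+1/M\ge2^{1/M}$. Hence $r\le M(J+\log B)$, a contradiction.
\end{proof}

For $\alpha\ge2$, the hypothesis of Lemma \ref{lem-main} holds whenever
\begin{equation}\label{depth}
r\ge C(\delta\alpha+\log\alpha),
\end{equation}
where the constant $C$ depends only on $\Lambda$ and $\epsilon$.

\section{Analysis of the Lower Bounds}\label{analysis}
\subsection{Communication}
We use the following result \cite[Corollary 1.3, with $p=2$]{GKP}. There are constants $\Lambda,\epsilon'>0$ with this property. Suppose that $d$ is even, and two parties hold $\Lambda$-Lipschitz maps $f_1,f_2:[0,1]^d\to[0,1]^{d/2}$. Then finding an $\epsilon'$-fixed point of $f=(f_1,f_2)$ takes $2^{\Omega(d)}$ bits of bounded-error randomized communication.

\begin{theorem}\label{thm-comm}
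There are absolute constants $C$ and $M$ such that the following holds. Let $0\le\delta\le1/2$ and $\alpha\ge2$, let $r$ satisfy (\ref{depth}), and let $d$ be even and sufficiently large. There is a family of economies with $n=(2Md)^r$ consumers and $O(n)$ items and producers such that:
\begin{enumerate}
\item every consumer has linear utility for one item, an exact equilibrium exists, and $b$ is polynomial in $n$;
\item all data are public except the production sets of two producers;
\item every bounded-error randomized protocol that finds an $(\alpha,\delta)$-equilibrium exchanges $2^{\Omega(d)}=2^{\Omega(n^{1/r})}$ bits between these two.
\end{enumerate}
\end{theorem}
\begin{proof}
Build the tree technology for $f$, with the two blocks $f_1,f_2$ and $\epsilon=\epsilon'/2$. At a node $v$, the weights of the second block enter the rest of the construction only through
\[
\zeta_v=\sum_\xi\gamma_{2,\xi}\big(1,\ \xi,\ \|\xi\|^2,\ \tilde f_2(\xi)\big).
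\]
Split the main producer in two. The first keeps the whole construction, except that he treats each $\zeta_v$ as a free vector. The second chooses each $\zeta_v$ from the cone generated by the vectors above. For every coordinate of every $\zeta_v$, add a pair of items. One producer turns that many units of the first item into the second, and the other does the reverse. Each production set now depends on only one of the maps $f_1,f_2$.

Nonnegative net supply forces the two producers to choose the same $\zeta_v$. Both production sets are cones, and on matching plans the two profits add up to $p\cdot u-w\cdot\ell$. So Lemma \ref{lem-rent} holds for the combined plan.

An exact equilibrium still exists. Start from Lemma \ref{lem-exist}, take dual multipliers for the equations that match the two copies of $\zeta_v$, and write each multiplier as a difference of two nonnegative prices.

There are $O(n/D)$ internal nodes, so we added $O(n)$ items. The cone of each block has dimension $O(d)$ and generators of length polynomial in $d$, so its inequalities also have polynomial length. Each production set is therefore a projection of a cone of polynomial dimension with inequalities of polynomial length. This bounds $b$ \cite[Chapter 6]{GLS88}.

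When the protocol ends, the first producer picks node variables that realize his plan. They determine $\hat x$ and $\hat y$ at every node with $\bar u>0$. By Lemma \ref{lem-main} he finds a solved node. He announces its $\hat x$, rounded to a fine enough constant grid, using $O(d)$ bits. This is an $\epsilon'$-fixed point of $f$.
\end{proof}

In particular, every constant factor requires $2^{n^{\Omega(1)}}$ bits, even with $\delta=1/2$.

\begin{corollary}\label{cor-comm}
There is a constant $c_0>0$ such that, for any $\delta=\delta(n)\in[0,1/2]$, no protocol with polynomial communication finds an $(\alpha,\delta)$-equilibrium with
\[
\alpha=\min\Big\{\frac{c_0\log n}{\delta\log\log n},\ n^{c_0/\log\log n}\Big\}
\]
for all large $n$. Hence Theorem \ref{thm-alg} is optimal up to a factor $O(\log\log n)$ when $\delta\ge n^{-c_0/(2\log\log n)}$.
\end{corollary}
\begin{proof}
Take $r=\lceil\sqrt d\,\rceil$. Then $\log n=\Theta(r\log r)$, so $r=\Theta(\log n/\log\log n)$ and $2^{\Omega(d)}$ is superpolynomial in $n$. For small $c_0$ the stated $\alpha$ satisfies (\ref{depth}).
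\end{proof}

\subsection{Running Time}
A Pure-Circuit instance has $d$ nodes with values in $\{0,1,\bot\}$, each the output of exactly one gate. A NAND gate must output $0$ if both inputs are $1$, and $1$ if either input is $0$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$.

The \emph{PCP conjecture for PPAD} \cite{BPR16}, in its polynomial-time form, is equivalent to the following statement \cite[Theorem 2.2]{DFHM26}. For some constant $\rho>0$ it is PPAD-hard to satisfy all but a $\rho$ fraction of the gates, even if each node is the input of exactly one gate. A proof of the conjecture is given in the preprint \cite{Ope26}; we keep it as a hypothesis.

\begin{theorem}\label{thm-time}
Assume the PCP conjecture for PPAD, and consider capacity economies given by explicit linear constraints.
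\begin{enumerate}
\item For every constant $\alpha\ge2$, finding an $(\alpha,1/2)$-equilibrium is PPAD-hard.
\item Assume also that some problem in PPAD cannot be solved in time $2^{O(N^\kappa)}$ on inputs of length $N$, for some $\kappa>0$. Then there is $c_1>0$ such that, for every fixed rational $\delta\in(0,1/2]$, no polynomial-time algorithm achieves $\alpha=c_1\log n/(\delta\log\log n)$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Read $x_k\le1/4$ as $0$, read $x_k\ge3/4$ as $1$, and read other values as $\bot$. Let $[x]_a^{a'}$ be $0$ for $x\le a$, $1$ for $x\ge a'$, and linear in between. Make each gate a block. A NAND gate with inputs $x,x'$ computes $1-[\min\{x,x'\}]_{1/4}^{3/4}$. A PURIFY gate with input $x$ computes $\big([x]_{1/4}^{1/2},[x]_{1/2}^{3/4}\big)$.

These blocks are $4$-Lipschitz. A gate is satisfied if $|x_k-f_k(x)|\le1/4$ for its outputs $k$. An $\epsilon$-fixed point violates this for at most $16\epsilon^2d$ coordinates, and there are at least $d/2$ gates. So $\epsilon^2=\rho/32$ suffices.

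Each block has at most two inputs, so the tree technology has an explicit description of size polynomial in $n$. Given an approximate equilibrium, we recover node variables by linear programming and apply Lemma \ref{lem-main}. For constant $\alpha$ the depth $r$ is constant, and $n$ is polynomial in $d$. This proves the first part.

Under the second assumption, the circuit problem cannot be solved in time $2^{O(d^{\kappa'})}$ for some $\kappa'>0$. Take $r=\lceil d^{\kappa'/2}\rceil$. Then $r=\Theta(\log n/\log\log n)$, so (\ref{depth}) holds for small $c_1$ and large $d$. Time polynomial in $n$ is $2^{O(r\log d)}$, which contradicts the assumption.
\end{proof}

\subsection{Exact Producers}
For $\delta=0$ the rents fall only on the plants with the largest load. This allows a simpler construction that needs no PCP. We use Mehta's theorem \cite{Meh14}: given a circuit for a map $F:[0,1]^2\to[0,1]^2$, built from rational constants, sums, maxima and multiplications by rational constants, it is PPAD-hard to find an exact fixed point.

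\paragraph{Eliminating one of three candidates}
For $h\ge0$, let $F_h$ be the circuit in which every constant input is multiplied by $h$. Then $F_h(x)=hF(x/h)$ for $h>0$, and $F_0(0)=0$. Given $v\in\R^3_+$, put $h=\min_kv_k$. Clip $v_1-v_3$ and $v_2-v_3$ to $[0,h]$, and apply $F_h$ to get $(y_1,y_2)$. Let $\Psi(v)$ be the vector $(v_1-y_1,v_2-y_2,v_3)$ with its smallest entry subtracted from all entries.

Then $\Psi(v)$ is nonnegative and has a zero entry. If $v$ already has a zero entry, then $\Psi(v)=v$. If $v\ne0$ and $\Psi(v)=0$, then $h>0$ and $(v_1-v_3,v_2-v_3)=y\in[0,h]^2$. In that case $y/h$ is a fixed point of $F$.

\paragraph{Selecting two consumers}
Given $u\in\R^n_+$, let $T=\sum_iu_i$ and start from $v_i=\max\{0,2T/n-u_i\}$. This vector is nonzero if $T>0$. Apply $\Psi$ to every triple of coordinates in turn, and call the result $v(u)$. Zero entries stay zero, and every triple ends with a zero entry. So when $T>0$, either the computation reveals a fixed point of $F$, or
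\begin{equation}\label{two}
v(u)\text{ has one or two positive entries, and each such entry $i$ has }u_i<2T/n .
\end{equation}

\begin{theorem}\label{thm-exact}
Finding an $(n/16,0)$-equilibrium of a capacity economy given by explicit linear constraints is PPAD-hard. This holds for every fixed $n\ge32$, and also when $n$ grows polynomially with the size of the circuit.
\end{theorem}
\begin{proof}
Write the computation of $v(u)$ as a sequence of gates $z_g=\max\{0,\mathcal L_g(u,z_1,\dots,z_{g-1})\}$ for $g=1,\dots,G$, with linear forms $\mathcal L_g$ and outputs $v_i=z_{g(i)}$. Let $N\ge1$ bound the sum of the absolute coefficients of each form, and put $\kappa=1/(4N)$. Define a technology by
\[
u,z\ge0,\qquad z_g\ge\mathcal L_g(u,z),\qquad\ell_i\ge T+\sum_g\kappa^gz_g+\kappa^{G+1}z_{g(i)} .
\]
Its size is polynomial in $n$ and the size of the circuit. Consider an $(\alpha,0)$-equilibrium of its capacity economy, with any $z$ that realizes the main plan.

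The main producer pays between $W\kappa^g$ and $2W\kappa^g$ per unit of $z_g$. Suppose that $z_g>\max\{0,\mathcal L_g\}$. Lower $z_g$ by a small $\epsilon$ and raise each later $z_{g'}$ by $\epsilon N^{g'-g}$. This is feasible, and it saves at least $\epsilon W\kappa^g(1-2\sum_{k\ge1}4^{-k})>0$. So all gates are computed exactly.

One unit of product $i$ can be made with $z_g\le N^g$, and hence with all loads at most $2$. Therefore $p_i\le2W$.

If $w_i>0$, then the load constraint of $i$ is tight, and $\ell_i=1$ by Lemma \ref{lem-rent}(c). All loads are at most one, so $0<T\le1$ and $v_i(u)$ is a largest entry of $v(u)$. If (\ref{two}) holds, some $i$ therefore has $w_i\ge W/2$ and $u_i<2/n$. Lemma \ref{lem-rent}(d) gives $W/2\le2\alpha p_iu_i<8\alpha W/n$, that is, $\alpha>n/16$. So for $\alpha=n/16$, evaluating $v(u)$ reveals a fixed point of $F$.
\end{proof}

\section{Conclusion}
For piecewise-linear Arrow--Debreu economies with production, the best factor for consumers under polynomial communication lies between $\Omega\big(\log n/(\delta\log\log n)\big)$ and $O\big((\log n)/\delta\big)$ when $n^{-c/\log\log n}\le\delta\le1/2$. With exact producers, the best polynomial-time factor is $\Theta(n)$ unless PPAD has polynomial-time algorithms.

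We have not closed the $\log\log n$ gap, and our bounds do not match for smaller positive $\delta$. The lower bounds also rely on the multiplicative profit condition, which forbids losses. We do not know whether they survive if a producer may lose a small fraction of his revenue.

\end{document}
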